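# A Short Proof of Convergence for Lipschitz Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lex-Minimizer of a weighted graph extends values prescribed at some vertices so that the sorted list of absolute gradients on the edges is lexicographically least. Shi proved that an averaging algorithm, IterLex, converges to it. This paper gives a direct proof from two short lemmas: the Lex-Minimizer has a forest of steepest descent rooted at the terminals, and each iteration carries slack in an error bound one edge outward along this forest. The proof uses neither continuity nor monotonicity of the update, and no uniqueness theorem. It holds for all positive edge lengths and all initial assignments, and it gives a geometric rate.

**Contents**

1. Introduction
2. A Property of Lex-Minimizers
3. The Iterative Algorithm
4. Related Work
5. Convergence of IterLex
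6. Variants and Consequences
7. Future Directions

## 1. Introduction

Let $G=(V,E,\ell)$ be a finite undirected graph with $n$ vertices and positive edge lengths $\ell$. We are given values $\boldsymbol v_0:T\to\mathbb R$ on a set $T\subsetneq V$ of *terminals*. An *extension* is a vector $\boldsymbol v:V\to\mathbb R$ that agrees with $\boldsymbol v_0$ on $T$. As usual, every connected component must contain a terminal, since otherwise its values are not determined by the data.

**Lex-Minimizers.** The *gradient* of $\boldsymbol v$ on an edge $(x,y)$ is
$$\mathsf{grad}[\boldsymbol v](x,y)=\frac{\boldsymbol v(x)-\boldsymbol v(y)}{\ell(x,y)}.$$
List the absolute gradients of all edges in non-increasing order. A *Lex-Minimizer* is an extension whose list is lexicographically least.

One exists: the extensions whose first entry is at most a sufficiently large constant form a nonempty compact set, on which the entries are continuous and can be minimized one after another. We fix any Lex-Minimizer $\boldsymbol v^*$ and do not assume that it is unique.

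**The Convergence Theorem.** The main result of Shi [Shi15] is that IterLex converges to $\boldsymbol v^*$, both on uniformly weighted graphs (Theorem 5.9 there) and on general graphs (Section 6 there). That proof starts every non-terminal at the least terminal value. Our Theorem 5.2 treats both cases at once, from any start.

We construct the forest in Section 2, state the algorithm in Section 3, and compare with earlier proofs in Section 4. Section 5 proves convergence. The whole argument consists of Lemma 2.2, Lemma 5.1 and Theorem 5.2, and it invokes no result from the literature.

## 2. A Property of Lex-Minimizers

**Definition 2.1** (Slope and weighted average of two neighbors). *Let $y$ and $z$ be neighbors of a vertex $x$, possibly equal. With $x$ understood from the context, set*
$$g_{\boldsymbol v}(y,z)=\frac{\boldsymbol v(y)-\boldsymbol v(z)}{\ell(x,y)+\ell(x,z)},$$
$$w_{\boldsymbol v}(y,z)=\frac{\ell(x,z)\,\boldsymbol v(y)+\ell(x,y)\,\boldsymbol v(z)}{\ell(x,y)+\ell(x,z)}=\boldsymbol v(y)-\ell(x,y)\,g_{\boldsymbol v}(y,z).\tag{1}$$

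Both weights in this average are at least
$$\theta=\frac{\min_{e\in E}\ell(e)}{2\max_{e\in E}\ell(e)}\in(0,1/2].$$

**Lemma 2.2** (Forest of steepest descent). *Each non-terminal $x$ can be given a neighbor $p(x)$, its parent, so that following parents always leads to a terminal, and*
$$w_{\boldsymbol v^*}\big(y,p(x)\big)\le \boldsymbol v^*(x)\qquad\text{for every neighbor } y \text{ of } x.\tag{2}$$

*Proof.* Let $s$ be the largest absolute gradient of $\boldsymbol v^*$ on an edge at $x$. We choose $p(x)$ with $\mathsf{grad}[\boldsymbol v^*](x,p(x))=s$.

If $s=0$, every neighbor qualifies, and we take one that is fewer edges away from $T$ than $x$ is. If $s>0$, some neighbor qualifies. Otherwise every edge at $x$ of absolute gradient $s$ would lead to a higher value. Raising $\boldsymbol v^*(x)$ slightly would then put all absolute gradients at $x$ below $s$ and change no others, a lexicographic improvement.

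The step from $x$ to $p(x)$ either lowers $\boldsymbol v^*$, or preserves it and moves closer to $T$. So the steps cannot cycle, and they end in $T$. Finally,
$$\boldsymbol v^*(y)\le\boldsymbol v^*(x)+s\,\ell(x,y),\qquad \boldsymbol v^*(p(x))=\boldsymbol v^*(x)-s\,\ell(x,p(x)).$$
The terms in $s$ cancel in the weighted average, which gives (2). □

We set $p(x)=x$ for $x\in T$. Then $p^n(x)\in T$ for every $x\in V$.

## 3. The Iterative Algorithm

IterLex replaces the value at each non-terminal by the weighted average of its steepest pair of neighbors.

> **Algorithm** IterLex
>
> 1. Let $\boldsymbol v_1$ be any extension.
> 2. For $t=1,2,\dots$, let $\boldsymbol v_{t+1}$ agree with $\boldsymbol v_0$ on $T$, and for each $x\in V-T$:
>    - choose neighbors $y,z$ of $x$ maximizing $g_{\boldsymbol v_t}(y,z)$, breaking ties arbitrarily;
>    - set $\boldsymbol v_{t+1}(x)\leftarrow w_{\boldsymbol v_t}(y,z)$.

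We call any resulting sequence $\{\boldsymbol v_t\}$ a *run*. The update is that of Algorithm 3 and Definition 6.4 in [Shi15]. When all lengths are equal, $y$ is a neighbor of largest value, $z$ is a neighbor of smallest value, and both weights are $1/2$. The update is then that of Algorithm 1 in [Shi15].

## 4. Related Work

### 4.1. Earlier Proofs

The standard proof of convergence has four steps:

1. The update is monotone and continuous.
2. From a suitable start the iterates are monotone and bounded, so they converge to a fixed point.
3. The Lex-Minimizer is a fixed point.
4. There is only one fixed point.

Shi proves the first two steps and takes the last two from Kyng, Rao, Sachdeva and Spielman [KRSS15, Theorem 3.10]. Lazarus, Loeb, Propp and Ullman [LLPU96] had carried out steps 1, 2 and 4 for unweighted directed graphs with two terminals. Le Gruyer [LeG07] did so for sequential updates on finite networks in a metric space, using a scheme also studied by Oberman [Obe05].

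The shortest earlier route we know uses Le Gruyer's expression $\min_z\max_y w_{\boldsymbol v}(y,z)$ for the update. Once this expression is identified with the steepest-pair rule, step 1 is immediate, but steps 2–4 remain. Bačák, Hertrich, Neumayer and Steidl [BHNS19] treat a damped update through the Krasnoselskii–Mann theorem, and they too need steps 3 and 4.

Our proof removes steps 1, 2 and 4 as separate tasks and needs no min-max identity. The local comparison behind step 4 does not require two fixed points. It applies directly to $\boldsymbol v^*$ and an arbitrary iterate, and it then shows that the error shrinks. There is thus no limit to construct or identify, and uniqueness becomes a corollary.

### 4.2. Sources of the Ideas

The closest earlier argument is the uniqueness proof in [LLPU96, Theorem 3 and Lemma 4]. It follows edges of steepest descent to a terminal, and it compares two solutions at a pair of neighbors, one chosen by each solution. The weighted form of this comparison, and the use of distance to $T$ to break ties, appear in [LeG07, Theorem 4.1]. The one-vertex perturbation in Lemma 2.2 is the usual argument for step 3; see [KRSS15, Section 3.2].

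The factor $\theta^n$ below is the standard absorption estimate for Markov chains. It corresponds to winning consecutive coin tosses in the proof of [LLPU96, Theorem 6]. Our contribution is to show that these ingredients alone prove the convergence theorem.

### 4.3. Related Results on Rates

Shi credits [LLP+99] with an exponential rate in the unweighted case with two terminals. Amir, Nazarov and Peres [ANP25] prove polynomial convergence times on unweighted graphs, for random and for round-robin updates. In that setting their bounds are far stronger than ours, and their proof is longer.

## 5. Convergence of IterLex

Fix a run $\{\boldsymbol v_t\}$. Given a constant $M$, the *slack* in the bound $\boldsymbol v_t\le\boldsymbol v^*+M$ is the vector
$$\boldsymbol d_t=\boldsymbol v^*+M-\boldsymbol v_t.$$
It equals $M$ at every terminal.

### 5.1. One Iteration

**Lemma 5.1** (Slack passes from parent to child). *If $\boldsymbol d_t\ge0$ everywhere, then for every $x\in V$,*
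$$\boldsymbol d_{t+1}(x)\ge\theta\,\boldsymbol d_t(p(x))\ge0.$$

*Proof.* For a terminal this says $M\ge\theta M\ge 0$. For a non-terminal $x$, let $(y,z)$ be the pair chosen by the algorithm. Then $g_{\boldsymbol v_t}(y,z)\ge g_{\boldsymbol v_t}(y,p(x))$, so (1) gives
$$\boldsymbol v_{t+1}(x)=w_{\boldsymbol v_t}(y,z)\le w_{\boldsymbol v_t}(y,p(x)).$$
Together with (2), this yields
$$\boldsymbol d_{t+1}(x)\ \ge\ w_{\boldsymbol v^*}(y,p(x))+M-w_{\boldsymbol v_t}(y,p(x))\ =\ w_{\boldsymbol d_t}(y,p(x))\ \ge\ \theta\,\boldsymbol d_t(p(x)).\qquad\square$$

### 5.2. Proof of Convergence

**Theorem 5.2** (Convergence of IterLex). *Every run converges to $\boldsymbol v^*$. More precisely, for all $t\ge1$,*
$$\|\boldsymbol v_{t+n}-\boldsymbol v^*\|_\infty\le(1-\theta^n)\,\|\boldsymbol v_t-\boldsymbol v^*\|_\infty.$$

*Proof.* Take $M=\|\boldsymbol v_t-\boldsymbol v^*\|_\infty$, so that $\boldsymbol d_t\ge0$. By Lemma 5.1 the slack stays nonnegative, and $n$ applications of the lemma give
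$$\boldsymbol d_{t+n}(x)\ge\theta^n\,\boldsymbol d_t(p^n(x))=\theta^nM$$
for every $x$. That is, $\boldsymbol v_{t+n}-\boldsymbol v^*\le(1-\theta^n)M$.

For the terminal values $-\boldsymbol v_0$, the vector $-\boldsymbol v^*$ is a Lex-Minimizer, and $\{-\boldsymbol v_t\}$ is a run with each chosen pair reversed. The same bound therefore holds for $\boldsymbol v^*-\boldsymbol v_{t+n}$. □

## 6. Variants and Consequences

The proof of the main theorem is now complete. This section covers the other update rules in [Shi15, Section 5] and recovers the uniqueness theorem on which that paper relies.

### 6.1. Lazy and Sequential Updates

The *lazy* update with parameter $0\le\alpha<1$ sets $\boldsymbol v_{t+1}(x)=\alpha\boldsymbol v_t(x)+(1-\alpha)w_{\boldsymbol v_t}(y,z)$. A *sequential* iteration updates the non-terminals one at a time, in any order, always using the current values.

**Corollary 6.1** (Convergence of the variants). *Theorem 5.2 holds for sequential iterations. It holds for lazy updates with $(1-\alpha)\theta$ in place of $\theta$.*

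*Proof.* For lazy updates, Lemma 5.1 gives
$$\boldsymbol d_{t+1}(x)\ge\alpha\,\boldsymbol d_t(x)+(1-\alpha)\theta\,\boldsymbol d_t(p(x))\ge(1-\alpha)\theta\,\boldsymbol d_t(p(x)),$$
and the proof of Theorem 5.2 applies as written.

For sequential iterations, choose $M$ as in that proof. By the computation in Lemma 5.1, updating $x$ leaves it with at least $\theta$ times the current slack of $p(x)$, so the slack stays nonnegative. By induction on $k$, a vertex with $p^k(x)\in T$ has slack at least $\theta^kM$ at all times after $k$ further iterations are complete. Take $k=n$ and use the same sign symmetry. □

### 6.2. Uniqueness

**Corollary 6.2** (Uniqueness, as in [KRSS15]). *The Lex-Minimizer is unique. It equals any extension $\boldsymbol v$ that satisfies, at every non-terminal $x$,*
$$\max_{(x,y)\in E}\mathsf{grad}[\boldsymbol v](y,x)=-\min_{(x,z)\in E}\mathsf{grad}[\boldsymbol v](z,x).$$

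*Proof.* By Theorem 5.2, a single run converges to every Lex-Minimizer, so there is only one.

For the second claim, let $s$ be the common value of the two sides at $x$, attained at $y$ and $z$. No pair of neighbors has slope greater than $s$, while $g_{\boldsymbol v}(y,z)=s$ and $w_{\boldsymbol v}(y,z)=\boldsymbol v(x)$. So the constant sequence $\boldsymbol v,\boldsymbol v,\dots$ is a run, and $\boldsymbol v=\boldsymbol v^*$. □

## 7. Future Directions

### 7.1. Rate of Convergence

Theorem 5.2 reduces the error to a fraction $\epsilon$ of its initial size within $n\lceil\theta^{-n}\ln(1/\epsilon)\rceil$ iterations. This bound is exponential in $n$, because Lemma 5.1 discards the slack at the neighbor $y$. It would be interesting to retain that term and obtain polynomial bounds like those of [ANP25] by an equally short argument.

### 7.2. The Other Selection Rule

Algorithm 2 of [Shi15] selects $y$ and $z$ separately, by their gradients to $x$. Its convergence is claimed neither there nor here. The selected pair need not maximize $g_{\boldsymbol v_t}$, so the first inequality in the proof of Lemma 5.1 would need a replacement.
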